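# Polynomial Convergence of an Active-Set Algorithm for Convex Programming Using Inexact Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an active-set algorithm for minimizing a convex function of $n$ variables subject to linear equations and nonnegativity constraints. Each iteration examines one equality-constrained subproblem. The active set changes only by fixing one negative variable or by freeing one variable with a negative multiplier. The index is chosen by a deterministic rule that takes $O(n)$ arithmetic operations and sees only the answers to the subproblems. We assume that bounds on an optimal solution and on the optimal value are known, and that the answers are bounded. The algorithm then finds a feasible $\epsilon$-optimal point in a number of iterations polynomial in $n$ and in the logarithms of $1/\epsilon$ and of these bounds. The subproblems need to be optimized only to within an inverse polynomial fraction of the current optimality gap. Solvable convex quadratic programs with integer data are solved exactly in polynomial time. The intermediate points may be infeasible, so the result is not a polynomial bound for the simplex method.

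**Key Words:** Convex Programming, Quadratic Programming, Active-Set Method, Principal Pivoting, Polynomial Convergence, Inexact Computation

## 1 Introduction

Active-set methods are, beside interior-point methods, the standard algorithms for convex problems with linear constraints. Such a method guesses which variables vanish at a solution and solves the problem with these variables fixed at zero. It then corrects the guess at an index where a variable or a multiplier has the wrong sign. The simplex method is the best known example. Mizuno and Jarre [15] proved that an infeasible-interior-point algorithm converges when its linear systems are solved only roughly, and they gave a condition under which its iteration count stays polynomial. They also remarked that the simplex method lacks this tolerance of low accuracy. This raises the question whether an active-set method can have both properties.

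In this paper we show that it can, for an arbitrary convex objective. Our algorithm chooses the most violated sign with respect to a vector of weights, which it updates in $O(n)$ operations. Under the boundedness assumptions of Section 2, it finds a feasible $\epsilon$-optimal point in $O(n^7\Lambda^2)$ iterations, where $\Lambda$ is logarithmic in $1/\epsilon$ and in the bounds. We assume no nondegeneracy, smoothness or strict convexity. A variant with a more expensive rule needs $O(n^2\Lambda(\Lambda+\ln n))$ iterations. As in [15], the admissible error is proportional to a parameter $\theta$ that decreases geometrically. Our factor of proportionality, however, is inverse polynomial rather than constant. For a linear complementarity problem with integer data and a symmetric positive definite matrix, the algorithm is a principal pivoting rule that runs in polynomial time.

To our knowledge, even in this last case no polynomial rule has been published that is not guided by a solution obtained in some other way. Classical methods take exponentially many steps on quadratic problems [5, 7]. Polynomial bounds hold for special matrices [8], and randomization gives subexponential bounds [10]. The rate of the inexact active-set method in [6] depends on the condition number itself, not on its logarithm.

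More is known for linear programs. Fukuda and Terlaky [9] showed that short sequences of sign-correcting pivots exist, by using a solution as a guide. The anti-stalling rules in [2, 13] also need a guiding direction, which is in general as hard to find as a solution. Kelner and Spielman [12] obtain a randomized polynomial algorithm by pivoting on perturbed and rescaled auxiliary polytopes. The simplex bound in [1] grows as a power of the reciprocal feasibility tolerance. Our algorithm is never given the objective or the equations, so it cannot obtain a guide by first solving the problem with another method.

We use several earlier ideas. The ratio test on an auxiliary vector follows [9, 14]. Slowly expanding shifts of the bounds come from the EXPAND procedure [11]. The dual weights and their product potential are in the spirit of rescaling methods such as [3]. The matrices in our proof are built from $\ell_1$ Lewis weights [4], in an online form as in [17].

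Section 2 describes the subproblems and the accuracy we require. Section 3 contains the algorithm and the main theorem. In Section 4, we comment on the theorem and derive the variant with fewer iterations. The theorem is proved in Section 5. Section 6 treats quadratic programs in the bit model.

## 2 Inexact Subproblems

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } Ax=b,\quad x\ge 0, \tag{1}$$

where $f:R^n\to R$ is convex. The equations may be absent. We assume that (1) has an optimal solution $x^*$ with value $f^*$. Given an accuracy $\epsilon>0$, we suppose that we know numbers $\rho>0$, $\phi^0$ and $\theta^0$ such that

$$\|x^*\|_\infty\le\rho,\qquad \phi^0\le f^*\le\phi^0+\theta^0-\epsilon. \tag{2}$$

No feasible point needs to be known. We write $e=(1,\dots,1)^T$ and

$$X=\{x: Ax=b,\ \|x\|_\infty\le\rho\}.$$

Let $F\subseteq\{1,\dots,n\}$ be a set of *free* indices, and let $N$ be its complement, the set of *fixed* indices. The subproblem for $F$ is

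$$\text{minimize } f(x)\quad\text{subject to } Ax=b,\quad x_N=0. \tag{3}$$

We do not require a solution of (3). We only compare its value with a level $\zeta$, up to a tolerance $\eta$.

**Assumption 1** *There is a constant $\gamma>0$ with the following property. Given $F$, $\zeta\in[\phi^0,\phi^0+\theta^0]$ and $\eta>0$, we can compute one of the following.*

*(a) A point $x\in X$ with $x_N=0$ and $f(x)\le\zeta+\eta$.*

*(b) A multiplier $t\in R^n$ with $t_F=0$, $\|t\|_1\le\gamma$, and*

$$f(z)\ge\zeta+t^Tz\quad\text{for every } z\in X.$$

When several answers are possible, an adversary may choose among them. In particular, a point of type (a) need not be close to a solution of (3).

The usual way to meet the assumption is to make a residual small. Suppose that $x\in X$ and $x_N=0$. Let $g$ be a subgradient of $f$ at $x$, and suppose that

$$g-A^Ty=t+r,\qquad t_F=0,\qquad \|t\|_1\le\gamma,\qquad \|r\|_1\le\frac{\eta}{2\rho}.$$

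Since $t^Tx=0$, every $z\in X$ satisfies

$$f(z)\ge f(x)+(t+r)^T(z-x)\ge f(x)-\eta+t^Tz. \tag{4}$$

Hence $x$ is an answer of type (a) if $f(x)\le\zeta+\eta$, and otherwise $t$ is an answer of type (b).

For example, suppose that there are no equations, $f$ is differentiable, and every subproblem has a solution in $X$. Then we may take $\gamma=\max_{z\in X}\|\nabla f(z)\|_1$. Section 6 shows how infeasible and unbounded subproblems are answered when $f$ is quadratic.

## 3 An Active-Set Algorithm

The algorithm runs in stages. A stage starts with a lower bound $\phi\le f^*$ and a gap $\theta$. It either finds a feasible point with value at most $\phi+3\theta/4$, or proves that $f^*\ge\phi+\theta/4$. In its $k$-th iteration, $k=1,2,\dots$, we call on Assumption 1 with

$$\zeta_k=\phi+\frac{\theta}{3}\Big(2-\frac1k\Big),\qquad \eta_k=\frac{\theta}{6k(k+1)}. \tag{5}$$

The levels rise slowly: $\zeta_{k+1}=\zeta_k+2\eta_k$. Suppose that iteration $l$ returns a point $x^l$ and a later iteration $k$ returns a multiplier $t^k$. Then

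$$(t^k)^Tx^l\le f(x^l)-\zeta_k\le-\eta_l\le-\eta_k. \tag{6}$$

Every multiplier also satisfies

$$(t^k)^Tx^*\le f^*-\zeta_1. \tag{7}$$

These two inequalities are all that the selection rule uses about $f$.

The rule keeps vectors $u\in R^n$ and $s>0$, and numbers $\mu>0$ and $\omega\ge0$. The vector $u$ accumulates points, and $s$ accumulates multipliers. They define the *shifts* $p$ and the *weights* $v$ by

$$p_i=\mu/s_i\quad(i=1,\dots,n),\qquad v=u+p.$$

The weights stay positive (Lemma 2 below). The only parameter of the rule is

$$\lambda=10^{-5}n^{-3}.$$

**Primal step.** Suppose that the answer is a point $x\not\ge0$. Choose an index $i$ attaining

$$\alpha=\min\{v_i/|x_i| : x_i<0\},$$

and set

$$F'=F\setminus\{i\},\qquad u'=u+\alpha x,\qquad \mu'=(1+\lambda)\mu.$$

**Dual step.** Suppose that the answer is a multiplier $t\not\ge0$. Choose an index $j$ minimizing $t_jv_j$, so that $t_j<0$ and $j\in N$. Let

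$$h^+=\sum_{t_i>0}\frac{t_i}{s_i},\qquad h^-=\sum_{t_i<0}\frac{|t_i|}{s_i}.$$

If $h^+\le(1+\lambda)h^-$, take $\beta=0$. Otherwise take any $\beta\in[\beta^*/2,\beta^*]$, where

$$\beta^*=\frac12\Big(\frac1{h^-}-\frac1{h^+}\Big).$$

Then set

$$F'=F\cup\{j\},\qquad s'=s+\beta t,\qquad \mu'=\mu\max_i\frac{s_i'}{s_i},\qquad \omega'=\omega+\beta.$$

Since $\beta h^-<1/2$, we have $s'>0$. In both steps, the quantities not mentioned keep their values.

**Algorithm** Choose any set $F$. Set $\phi=\phi^0$ and $\theta=\theta^0$.

**Step 1:** If $\theta<\epsilon$, stop and return $\bar x$. Otherwise begin a stage with $k=1$, $u=0$, $s=e$, $\mu=1$, $\omega=0$ and the current $F$.

**Step 2:** Compute an answer for $F$, $\zeta_k$ and $\eta_k$.

**Step 3:** Suppose that the answer is a point $x$. If $x\ge0$, set $\bar x=x$ and go to Step 6. Otherwise make a primal step.

**Step 4:** Suppose that the answer is a multiplier $t$. If $t\not\ge0$, make a dual step. If $t\ge0$, or if now $\omega\ge12n\rho/\theta$, increase $\phi$ by $\theta/4$ and go to Step 6.

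**Step 5:** Replace $k$ by $k+1$ and return to Step 2.

**Step 6:** Replace $\theta$ by $3\theta/4$ and return to Step 1.

Apart from Step 2, an iteration takes $O(n)$ arithmetic operations and comparisons. Our main result bounds the number of iterations.

**Theorem 1** *Suppose that (2) and Assumption 1 hold, and let $\ell=\ln(3+12\gamma\rho/\epsilon)$. For every initial set $F$, the algorithm returns a feasible point $\bar x$ of (1) with $f(\bar x)<f^*+\epsilon$. There are at most $1+4\ln(\theta^0/\epsilon)$ stages, and each stage has at most*

$$\lceil 10n\ell/\lambda^2\rceil+n=O(n^7\ell)$$

*iterations.*

The bounds $\rho$, $\gamma$ and $\theta^0$ enter only through their logarithms, and the selection rule does not need to know $\gamma$.

## 4 Discussion of the Main Result

Three questions about Theorem 1 deserve an answer.

1. How accurate must the answers be?
2. How is the algorithm related to the simplex method?
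3. Can the number of iterations be reduced?

If a stage has $K$ iterations, then $\eta_k\ge\theta/(12K^2)$ throughout it. So the value of a subproblem has to be resolved to at most $O(\ln n+\ln\ell)$ digits beyond the current gap $\theta$. The errors we allow concern optimality: a point of type (a) must satisfy the equations of (3). If $Ax=b$ is also to be treated inexactly, it has to be moved into the objective, as in $f(x)=\|Ax-b\|^2$.

Like the simplex method, the algorithm changes one index at a time and only acts on a wrong sign. Unlike it, the algorithm passes through points with negative components, and the objective value is not monotone. It is therefore closer to criss-cross and principal pivoting methods. Theorem 1 says nothing about paths on the edges of a polytope. Its constants are also far too large to suggest practical efficiency.

The answer to the third question is yes, if the rule may do more work. We use Vaidya's cutting-plane method [16] in the following form. Given $R_0\ge r_0>0$, the method generates $O(n\ln(2nR_0/r_0))$ query points $p$, with a number of arithmetic operations per query that is polynomial in $n$. Suppose that every query $p$ receives a reply $t\neq0$. Then the set of $z\in[-R_0,R_0]^n$ satisfying all the inequalities $t^Tz\le t^Tp$ contains no ball of radius $r_0$.

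**Theorem 2** *Suppose that (2) and Assumption 1 hold and that $\gamma$ is known. Then a stage can be carried out in $O(n^2(\ell+\ln n))$ iterations, with a number of additional arithmetic operations per iteration that is polynomial in $n$. The set $F$ still changes only by fixing one negative variable or by freeing one variable with a negative multiplier.*

**Proof:** Let $\delta=\min\{\rho,\theta/(12\gamma)\}$, and run the cutting-plane method with $R_0=2\rho$ and $r_0=\delta/2$. If a query has $p_i\le0$, reply with the negative of the $i$-th unit vector.

For a query $p>0$, set $v=p$ and call on Assumption 1 repeatedly, with the counter $k$ in (5) running through the whole stage. An answer $x\ge0$ or $t\ge0$ ends the stage as before, which is justified as in Lemma 1 below. The other answers are treated as follows.

- For a point $x$, choose $i$ and $\alpha$ as in the primal step, replace $v$ by $v+\alpha x$, and fix $i$.
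- For a multiplier with $t^Tp\ge0$, give $t$ as the reply to the query.
- For a multiplier with $t^Tp<0$, inequality (6) gives $t^Tv\le t^Tp<0$. Free an index $j$ with $t_jv_j<0$.

The vector $v$ stays nonnegative. The number of indices $j\in N$ with $v_j>0$ is unchanged when a variable is fixed, and it drops by one when a variable is freed. So at most $n$ variables are freed and at most $2n$ are fixed before the query is answered.

Suppose that all queries are answered. If $f^*\le\phi+\theta/4$, then (7) gives $t^Tx^*\le-\theta/12$ for every multiplier. Every point $z$ of the cube $x^*+[0,\delta]^n$ then satisfies $t^Tz\le0\le t^Tp$ for every query $p$ and its reply $t$. This is impossible, because the cube contains a ball of radius $r_0$. Hence we may increase $\phi$ by $\theta/4$. Q.E.D.

The cutting-plane method maintains a matrix, which adapts to the directions in which the level set of $f$ is thin. The algorithm of Section 3 maintains only coordinate weights. In its analysis a matrix appears again, but it is never computed.

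## 5 Global Convergence

The proof of Theorem 1 has five parts.

(i) Each stage that ends reaches a correct conclusion.

(ii) In a long stage, the shifts grow slowly.

(iii) The weight of a freed variable is, on average, a small fraction of its shift.

(iv) The primal steps generate an ellipsoid whose volume grows slowly. Hence they are, on average, short relative to this ellipsoid.

(v) The projection of the ellipsoid onto the fixed coordinates then grows faster than (iv) permits.

We begin with (i).

**Lemma 1** *Whenever Step 1 is reached, $\phi\le f^*$. If $\bar x$ has been defined, then it is feasible and $f(\bar x)\le\phi+\theta$.*

**Proof:** A stage that ends in Step 3 gives a feasible point with $f(x)\le\zeta_k+\eta_k\le\phi+3\theta/4$, and it does not change $\phi$.

A stage that ends in Step 4 does not change $\phi+\theta$. If $t\ge0$, then (7) gives $f^*\ge\zeta_1=\phi+\theta/3$. Otherwise $\omega\ge12n\rho/\theta$. The vector $s-e$ is a nonnegative combination of multipliers whose coefficients sum to $\omega$. So (7) gives

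$$0\le s^Tx^*\le n\rho+\omega(f^*-\zeta_1).$$

Hence $f^*\ge\zeta_1-\theta/12=\phi+\theta/4$. Q.E.D.

Now fix a stage, so that $\theta\ge\epsilon$, and let $K_0=\lceil10n\ell/\lambda^2\rceil$. We suppose that the stage does not end in its first $K_0+n$ iterations, and we derive a contradiction.

At most $n$ primal steps can follow each other. So some iteration $K\in[K_0,K_0+n]$ is a dual step. Let $\mathcal P$ and $\mathcal D$ be the sets of primal and dual steps among $1,\dots,K$, with sizes $K_p$ and $K_d$. Since $0\le|F|\le n$, we have

$$K_p+K_d=K,\qquad K_p\le K_d+n. \tag{8}$$

From $\lambda^2K\ge10\ell\ge10$ we get $\ell\le\lambda K/10$, $\ \ln K\le\sqrt K\le\lambda K/3$, and $2\ln(1/\lambda)\le\ln K$. Therefore

$$1\le\lambda K,\qquad \ell+2\ln K\le\lambda K,\qquad 2\ln(1/\lambda)\le\lambda K. \tag{9}$$

We write $N_k$, $u^k$, $s^k$, $p^k$ and $v^k$ for the values at the start of iteration $k$. For $k\in\mathcal D$, we define

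$$\xi_k=\ln\max\{1,h^+/h^-\}.$$

The next two lemmas establish (ii).

**Lemma 2** *We have $p^1=e$ and*

$$p^{k+1}=(1+\lambda)p^k\quad(k\in\mathcal P),\qquad p^k\le p^{k+1}\le\exp(\xi_k)\,p^k\quad(k\in\mathcal D).$$

*For every $k\le K+1$, we have $v^k\ge\frac\lambda2p^k$, and $-p_i^k\le u_i^k\le0$ for $i\in N_k$.*

**Proof:** The statement about $p^{k+1}$ is clear for a primal step, and for a dual step with $\beta=0$. If $\beta>0$, then all ratios $s_i'/s_i$ lie in $[1-\beta h^-,\,1+\beta h^+]$, and $\mu'/\mu$ is the largest of them. Hence

$$1\le\frac{p_i'}{p_i}\le\frac{1+\beta^*h^+}{1-\beta^*h^-}=\frac{h^+}{h^-}.$$

Next we show that $u^k\ge-p^k/(1+\lambda)$. This holds for $k=1$. In a primal step, $v+\alpha x\ge0$ gives $u'\ge-p=-p'/(1+\lambda)$. In a dual step, $u$ is unchanged and $p$ does not decrease. It follows that $v^k\ge\frac{\lambda}{1+\lambda}p^k\ge\frac\lambda2p^k$.

Finally, $u_i$ does not change while $i$ is fixed, because $x_N=0$. It equals $0$ at the start of the stage, and it becomes $-p_i^l$ when $i$ is fixed in iteration $l$. Q.E.D.

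**Lemma 3** *We have*

$$\sum_{k\in\mathcal D}\xi_k\le\lambda(K_d+K),\qquad 1\le p_i^{K+1}\le\exp(2\lambda K)\quad\text{for each } i.$$

**Proof:** For $k\in\mathcal D$, let $G_k=\sum_i\ln(s_i^{k+1}/s_i^k)$. Collecting the positive and the negative components of $t$ separately, we obtain

$$G_k\ge\ln\big[(1+\beta h^+)(1-\beta h^-)\big].$$

If $\beta=0$, then $G_k=0$. Suppose that $\beta>0$. The right-hand side is concave in $\beta$, vanishes at $0$, and equals $2\ln\cosh(\xi_k/2)$ at $\beta^*$. Hence $G_k\ge\ln\cosh(\xi_k/2)\ge0$.

If $\xi_k>\lambda$, then $\beta>0$, and the convexity of $\ln\cosh$ gives

$$G_k\ge\frac{\xi_k}{\lambda}\ln\cosh\frac\lambda2\ge\frac{\lambda\xi_k}{10}.$$

Thus $\xi_k\le\lambda+10G_k/\lambda$ in every case.

Since the stage has not ended, $\omega<12n\rho/\theta$, and so $e^Ts^{K+1}\le n+\gamma\omega\le n\exp(\ell)$. By the inequality of arithmetic and geometric means,

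$$\sum_{k\in\mathcal D}G_k=\sum_i\ln s_i^{K+1}\le n\ell.$$

Therefore $\sum_{k\in\mathcal D}\xi_k\le\lambda K_d+10n\ell/\lambda\le\lambda(K_d+K)$. Lemma 2 now gives

$$0\le\ln p_i^{K+1}\le\lambda K_p+\lambda(K_d+K)=2\lambda K.$$

Q.E.D.

Let $\pi_k=\sum_i\ln(p_i^{k+1}/p_i^k)$. Each term of this sum is nonnegative, and Lemma 3 shows that

$$\sum_{k=1}^K\pi_k\le2n\lambda K. \tag{10}$$

For $k\in\mathcal D$, let $a_k=v_j^k/p_j^k$, where $j$ is the index freed in iteration $k$. The following lemma is (iii).

**Lemma 4** *We have $\sum_{k\in\mathcal D}a_k\le3n\lambda K$.*

**Proof:** Let $S_k=\sum_{i\in N_k}v_i^k/p_i^k$. For $i\in N_{k+1}$, the proof of Lemma 2 shows that $-p_i^k\le u_i^{k+1}\le0$. Hence

$$\frac{v_i^{k+1}}{p_i^{k+1}}-\Big(1+\frac{u_i^{k+1}}{p_i^k}\Big)=|u_i^{k+1}|\Big(\frac1{p_i^k}-\frac1{p_i^{k+1}}\Big)\le1-\frac{p_i^k}{p_i^{k+1}}\le\ln\frac{p_i^{k+1}}{p_i^k}.$$

The quantity $1+u_i^{k+1}/p_i^k$ equals $v_i^k/p_i^k$ if $i\in N_k$. It equals $0$ if $i$ is fixed in iteration $k$. So $S_{k+1}\le S_k+\pi_k$ in a primal step, and $S_{k+1}\le S_k-a_k+\pi_k$ in a dual step.

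Since $S_1\le n$ and $S_{K+1}\ge0$, the lemma follows from (9) and (10). Q.E.D.

We turn to (iv). For $k\in\mathcal P$, let $d^k=\alpha_kx^k\ne0$ be the vector added to $u$. We define positive definite matrices $H_k$, starting with $H_1=\lambda^2I$. For $k\in\mathcal D$, set $H_{k+1}=H_k$. For $k\in\mathcal P$, let $w_k$ be the unique number in $(0,1)$ with

$$\frac{w_k^2}{1-w_k}=(d^k)^TH_k^{-1}d^k,$$

and set

$$H_{k+1}=H_k+\frac{1}{w_k}d^k(d^k)^T.$$

We write $\|q\|_{H}=(q^THq)^{1/2}$.

**Lemma 5** *For $k\in\mathcal P$ and $q\in R^n$, we have*

$$\det H_{k+1}=\frac{\det H_k}{1-w_k},\qquad |q^Td^k|\le w_k\|q\|_{H_{k+1}}. \tag{11}$$

*For every $k\le K+1$ and $q\in R^n$, we have*

$$\|q\|_{H_k}\le\lambda\|q\|_2+\sum_{l\in\mathcal P,\ l<k}|q^Td^l|. \tag{12}$$

**Proof:** Let $\sigma=(d^k)^TH_k^{-1}d^k$. The formulas for a rank-one update give

$$\frac{\det H_{k+1}}{\det H_k}=1+\frac{\sigma}{w_k}=\frac1{1-w_k},\qquad (d^k)^TH_{k+1}^{-1}d^k=\frac{\sigma}{1+\sigma/w_k}=w_k^2.$$

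With the Cauchy–Schwarz inequality, this proves (11).

The norms $\|q\|_{H_k}$ do not decrease with $k$, and $\|q\|_{H_1}=\lambda\|q\|_2$. So (11) gives

$$\|q\|_{H_k}^2=\lambda^2\|q\|_2^2+\sum_{l}\frac{(q^Td^l)^2}{w_l}\le\|q\|_{H_k}\Big(\lambda\|q\|_2+\sum_l|q^Td^l|\Big),$$

where the sums run over $l\in\mathcal P$ with $l<k$. This is (12). Q.E.D.

**Lemma 6** *Every principal minor of $H_{K+1}$ is at most $\exp(6n\lambda K)$, and*

$$\sum_{k\in\mathcal P}w_k\le7n\lambda K.$$

**Proof:** Iteration $K$ is a dual step, and its multiplier $t$ vanishes outside $N_K$. By (6) and Lemmas 2 and 3,

$$\eta_K\sum_{l\in\mathcal P}\alpha_l\le-t^Tu^K\le\gamma\|p^K\|_\infty\le\gamma\exp(2\lambda K).$$

We apply (12) to a unit vector, and use $\|x^l\|_\infty\le\rho$, $\ \eta_K\ge\theta/(12K^2)$ and (9). This gives

$$(H_{K+1})_{ii}^{1/2}\le\lambda+\rho\sum_{l\in\mathcal P}\alpha_l\le K^2\exp(\ell+2\lambda K)\le\exp(3\lambda K).$$

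The first claim follows from Hadamard's inequality. By (11) and (9),

$$\sum_{k\in\mathcal P}w_k\le\ln\frac{\det H_{K+1}}{\det H_1}\le6n\lambda K+2n\ln\frac1\lambda\le7n\lambda K.$$

Q.E.D.

For (v), let $H[S]$ be the principal submatrix of $H$ on an index set $S$, with $\det H[\emptyset]=1$. We define

$$V_k=\big(\det H_k[N_k]\big)^{1/2},\qquad \Phi_k=\ln V_k-\sum_{i\in N_k}\ln p_i^k.$$

Up to a factor depending on $|N_k|$, the number $V_k$ is the volume of the projection of the ellipsoid $\{z:z^TH_k^{-1}z\le1\}$ onto the fixed coordinates.

**Lemma 7** *We have*

$$\Phi_{k+1}-\Phi_k+\pi_k\ \ge\ \begin{cases}\ln\dfrac{\lambda}{2w_k}&\text{if } k\in\mathcal P,\\[2mm] -\ln(5na_k)-\xi_k/\lambda&\text{if } k\in\mathcal D.\end{cases}$$

**Proof:** For a positive definite $H$ and $i\notin S$, the Schur complement formula reads

$$\frac{\det H[S\cup\{i\}]}{\det H[S]}=\min\big\{\|q\|_H^2:\ q_i=1,\ q_m=0\text{ for } m\notin S\cup\{i\}\big\}. \tag{13}$$

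Let $k\in\mathcal P$, and let $i$ be the index that is fixed. The vector $d^k$ vanishes on $N_k$, and $d_i^k=-v_i^k$. Hence $H_{k+1}[N_k]=H_k[N_k]$. Moreover, every $q$ that is feasible in (13) for $S=N_k$ has $|q^Td^k|=v_i^k$. By (11) and Lemma 2,

$$\frac{V_{k+1}}{V_k}\ge\frac{v_i^k}{w_k}\ge\frac{\lambda p_i^k}{2w_k}.$$

The sum in the definition of $\Phi$ increases by at most $\ln p_i^k+\pi_k$. This proves the first case.

Let $k\in\mathcal D$, and let $j$ be the index that is freed. We omit the index $k$ from $t,u,p,v,\mu$, and we write $\kappa=\exp(\xi_k)\ge1$. Taking $S=N_{k+1}$ and $q=t/t_j$ in (13), we get

$$\frac{V_k}{V_{k+1}}\le\frac{\|t\|_{H_k}}{|t_j|}.$$

By (6), all the products $t^Td^l$ with $l<k$ are negative. The sum of their absolute values is therefore $-t^Tu$, and (12) becomes

$$\|t\|_{H_k}\le\lambda\|t\|_2+t^Tp-t^Tv.$$

Let $M=\sum_{t_i<0}|t_i|v_i$. The choice of $j$ gives $-t^Tv\le M\le n|t_j|v_j$. Lemma 2 gives $\mu h^-=\sum_{t_i<0}|t_i|p_i\le2M/\lambda$. Since $h^+\le\kappa h^-$ and $p\ge e$, we obtain

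$$t^Tp=\mu(h^+-h^-)\le\frac{2(\kappa-1)M}{\lambda},\qquad \lambda\|t\|_2\le\lambda\mu(h^++h^-)\le2(\kappa+1)M.$$

Adding these bounds and using Bernoulli's inequality, we find

$$\|t\|_{H_k}\le5M\Big(1+\frac{\kappa-1}{\lambda}\Big)\le5M\kappa^{1/\lambda}.$$

Hence $V_k/V_{k+1}\le5na_kp_j\exp(\xi_k/\lambda)$. The sum in the definition of $\Phi$ increases by at most $-\ln p_j+\pi_k$. This proves the second case. Q.E.D.

**Proof of Theorem 1:** Lemma 6 and $p^{K+1}\ge e$ give $\Phi_{K+1}\le3n\lambda K$. By (9), $\Phi_1\ge n\ln\lambda\ge-n\lambda K$. We sum the inequalities of Lemma 7 and use (10) and Lemma 3:

$$6n\lambda K\ge\sum_{k\in\mathcal P}\ln\frac{\lambda}{2w_k}-\sum_{k\in\mathcal D}\ln(5na_k)-K_d-K. \tag{14}$$

The inequality $\ln z\le z-1$, together with Lemmas 6 and 4, gives

$$\sum_{k\in\mathcal P}\ln\frac{w_k}{14n\lambda}+\sum_{k\in\mathcal D}\ln\frac{a_k}{6n\lambda}\le\Big(\frac K2-K_p\Big)+\Big(\frac K2-K_d\Big)=0.$$

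Substituting this into (14) and using (8), we obtain

$$\begin{aligned}6n\lambda K&\ge-K_p\ln(28n)-K_d\ln(30n^2\lambda)-K_d-K\\ &\ge K_d\Big(\ln\frac1{840n^3\lambda}-1\Big)-n\ln(28n)-K.\end{aligned}$$

The factor of $K_d$ is $\ln(10^5/840)-1>3.7$. Since $K\ge10^{11}n^7$, we have $K_d\ge(K-n)/2\ge0.49K$ and $n\ln(28n)\le0.1K$. So the right-hand side is at least $0.7K$, while the left-hand side is less than $10^{-4}K$. This contradiction shows that every stage ends within $K_0+n$ iterations.

Each stage multiplies $\theta$ by $3/4$, which gives the bound on the number of stages. Suppose that no stage ended in Step 3. Then at termination we would have

$$\phi+\theta=\phi^0+\theta^0\ge f^*+\epsilon\ge\phi+\epsilon,$$

contrary to $\theta<\epsilon$. So $\bar x$ is defined, and Lemma 1 gives $f(\bar x)\le\phi+\theta<f^*+\epsilon$. Q.E.D.

## 6 Polynomial-Time Convergence

In this section we take

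$$f(x)=\tfrac12x^TQx+c^Tx,$$

where $Q$ is symmetric and positive semidefinite. The case $Q=0$ is linear programming. The data $Q,A,b,c$ are integral, and $L\ge n$ is their binary length.

**Theorem 3** *Suppose that this quadratic program has an optimal solution. Then the constants in (2) can be computed from $L$, and the answers in Assumption 1 can be computed exactly by Gaussian elimination, so that the following holds. For every initial set $F$, the algorithm returns an exact optimal solution after $O(n^7L^2)$ iterations. If every nonzero $\beta$ is chosen as an integer power of $2$, the total number of bit operations is polynomial in $L$.*

With the stages of Theorem 2, the same proof gives $O(n^2L^2)$ iterations.

Suppose in particular that $Q$ is positive definite and there are no equations. The solution $x$ of (3) and $t=Qx+c$ then form a complementary basic solution of

$$t=Qx+c,\qquad x\ge0,\quad t\ge0,\quad x^Tt=0.$$

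Every change of $F$ is a single principal pivot on an index whose basic variable is negative. So Theorem 3 gives a polynomial rule for the class of problems on which the least-index rule is exponential [7].

**Proof:** We use the consequence of Cramer's rule that a solvable system of linear equations and inequalities of length $O(L)$ has a solution whose numerators and common denominator are bounded by $2^{O(L)}$. For a system of equations, Gaussian elimination finds such a solution in polynomial time, and we always use one.

The optimality conditions of (3) are

$$Q_{FF}x_F+c_F=A_F^Ty,\qquad A_Fx_F=b,\qquad x_N=0. \tag{15}$$

Let $F$ be the support of an optimal solution of (1). This solution is a local, and hence a global, minimizer of (3). So (15) has a solution with $x\ge0$, and every such solution is optimal for (1). We may therefore assume that $\|x^*\|_\infty$ and $|f^*|$ are at most $2^{O(L)}$. Choose integers $\phi^0$ and $\theta^0$ of absolute value $2^{O(L)}$ with

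$$\phi^0<f^*\le\phi^0+\theta^0-1.$$

For an arbitrary set $F$, there are three cases.

1. *The system (15) is solvable.* Take a solution $(x,y)$. Return $x$ if $f(x)\le\zeta$. Otherwise return $t=Qx+c-A^Ty$, which is valid by the calculation in (4) with $r=0$.

2. *The system $A_Fx_F=b$ is solvable, but (15) is not.* Then there is a pair $(d,y)$ with $d_N=0$, $\ Q_{FF}d_F+A_F^Ty=0$, $\ Ad=0$ and $c^Td\ne b^Ty$. It follows in turn that $d^TQd=0$, $\ Qd=0$, $\ A_F^Ty=0$ and $b^Ty=0$. So we can find $d$ with
$$d_N=0,\qquad Ad=0,\qquad Qd=0,\qquad c^Td=-1.$$
Take $\hat x$ with $A\hat x=b$ and $\hat x_N=0$, and return $x=\hat x+\max\{0,f(\hat x)-\phi^0\}\,d$. Its value is at most $\phi^0\le\zeta$. Since $\phi^0<f^*$, this point is never nonnegative.

3. *The system $A_Fx_F=b$ is not solvable.* Take $y$ with $A_F^Ty=0$ and $b^Ty=-1$. Return $t=\tau A^Ty$, where $\tau=|\phi^0+\theta^0|+\rho\|c\|_1$. For $z\in X$, we have $\zeta+t^Tz=\zeta-\tau\le-\rho\|c\|_1\le f(z)$.

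Choose $\rho=2^{O(L)}$ to bound $x^*$ and the points in Cases 1 and 2. Then choose $\gamma=2^{O(L)}$ to bound the multipliers in Cases 1 and 3. Assumption 1 now holds.

The values $f(x)$ in Case 1, which include $f^*$, are rational numbers with denominators at most some $\Delta=2^{O(L)}$. Take $\epsilon=\Delta^{-2}$. The output $\bar x$ comes from Case 1 and satisfies $0\le f(\bar x)-f^*<\Delta^{-2}$, so it is optimal. Both $\ell$ and the number of stages are $O(L)$, which gives the iteration bound.

It remains to bound the lengths of the numbers within a stage. All answers have polynomial length. The proof of Lemma 3 shows that $\prod_is_i\ge1$ and $e^Ts\le n\exp(\ell)$ at the start of every iteration. Hence each $|\ln s_i|$ is polynomially bounded, and so is $|\ln h^-|$.

A nonzero $\beta$ lies between $\lambda/(8h^-)$ and $1/(2h^-)$. Being a power of $2$, it has polynomial length. So $s$ and $\omega$ are sums of polynomially many terms of polynomial length. Then $\mu$ is a product of polynomially many factors of polynomial length, and $p$ has polynomial length too.

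Finally, a primal step replaces $u$ by

$$u+\frac{u_i+p_i}{|x_i|}\,x.$$

This is an affine function of $u$ whose coefficients have polynomial length. A composition of polynomially many such functions also has coefficients of polynomial length. Q.E.D.
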